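# Optimal Active Identification of Partially Observed Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a stable multi-input multi-output linear system can be identified from one trajectory of noisy outputs when the inputs are chosen under a power budget. The state is hidden, and the system order and noise spectrum are unknown. We give an algorithm whose $H_\infty$ error, at any confidence level, is within a factor $1+\eta$ of a lower bound valid for every feedback policy. The same holds for any weaker loss, up to a small additive term. Both bounds hold in finite time, and the algorithm runs in time polynomial in the horizon and the inverse failure probability. Its burn-in has the optimal dependence on the memory of the system and on its distance to systems of lower order. For a scalar system of order $r$, small error $\epsilon$ costs $\tilde\Theta(r/\epsilon^2)$ samples wherever the poles lie, while non-adaptive inputs need $\Omega(\tau/\epsilon^2)$ samples on systems with memory $\tau$. The analysis rests on a method for locating poles whose energy cost is only polylogarithmic in the memory, and on the convexity of the exact design problem.

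## 1 Introduction

The best experiment for identifying a dynamical system depends on the system. Since the 1970s, the central question of input design has been whether an experimenter who does not know the system can do as well as one who does, and how soon. Wagenmaker and Jamieson (2020) gave the first finite-time answer, for systems whose entire state is measured. Classical input design concerns a harder model, in which only noisy outputs are seen. There the likelihood is not concave, and the poles must be found before they can be excited. This paper answers the question for that model.

We observe, for $t=1,\dots,T$,
$$y_t=\sum_{k\ge0}G_ku_{t-1-k}+w_t,\qquad G_k=CA^kB,\qquad w_t=\sum_{k\ge0}H_k\xi_{t-k}.\tag{1}$$
Here $u_t\in\mathbb R^p$, $y_t\in\mathbb R^m$, $u_t=0$ for $t<0$, and the $\xi_t$ are i.i.d. $\mathcal N(0,I_m)$. Inputs may be randomized and may depend on past outputs, subject to $\sum_{t<T}\|u_t\|^2\le\gamma^2T$ almost surely. There are no resets.

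The goal is to estimate $G_*(z)=\sum_kG_kz^k$. The noise filter $H(z)=\sum_kH_kz^k$ is an unknown nuisance parameter, invertible for $|z|\le1$, and $\Phi=HH^*$ is the noise spectrum. This is the Box–Jenkins model. A stable state-space system with stationary process noise and nondegenerate measurement noise has this form.

**Assumption 1.** The order $r$ of $G_*$ satisfies $1\le r\le n$. On the unit circle, $\sigma^2I\preceq\Phi\preceq\chi\sigma^2I$. For some $M,\tau\ge1$, both $\gamma\|G_k\|$ and $\|H_k\|$ are at most $\sigma Me^{-k/\tau}$.

We call $\tau$ the *memory*. The *gap* $\kappa>0$ is the $H_2$ distance from $G_*$ to the systems of order less than $r$. The learner knows $n,\sigma,\chi,M$, but not $r,\tau,\kappa$.

We show that the optimal error is $q_*/(\gamma\sqrt T)$, where $q_*$ is the value of a convex design problem. One algorithm attains this error, including its constant, once
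$$T\ \ge\ \mathrm{poly}(n,m,p,\chi,1/\eta,\text{logarithms})\cdot\Big(\tau+\frac{\sigma^2}{\gamma^2\kappa^2}\Big).$$
The two terms are added rather than multiplied, and neither can be removed.

### 1.1 Related Works

The asymptotic theory of input design for (1) goes back to Mehra (1974) and Goodwin and Payne (1977). The closest result in this model is that of Huang, Hjalmarsson and Gerencsér (2013). They give sufficient conditions under which an adaptive scheme for single-input single-output (SISO) systems asymptotically matches a design based on the true system. Our guarantee is finite-time and multivariable, needs no initial model, and comes with a lower bound against feedback policies.

Finite-time instance optimality has been studied for fully observed systems. Wagenmaker and Jamieson (2020) match a local lower bound up to constants as $\delta\to0$. They leave open efficient input design and higher-order multivariable models. Wagenmaker, Simchowitz and Jamieson (2021) treat smooth tasks efficiently, again up to constants. Chatzikiriakos, Jamieson and Iannelli (2025) and Ito and Proutiere (2026) give further instance-specific bounds.

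Finite-time results under partial observation use inputs fixed in advance (Oymak and Ozay, 2019; Sarkar, Rakhlin and Dahleh, 2021; Bakshi et al., 2023). In $H_\infty$, Tu et al. (2017) fit a finite impulse response using $\tilde O(\tau/\epsilon^2)$ samples and show that this is optimal for such models. Tu, Boczar and Recht (2018) show that adaptivity gains at most a logarithm in estimating the norm of such a model. To our knowledge, no finite-time instance-optimal algorithm for (1) was known, even up to constants.

We borrow several ideas. The greedy pole search is the adaptive Fourier decomposition of Qian and Wang (2011), applied to identification by Mi and Qian (2012). Powers of a Blaschke product give the orthonormal bases described by Heuberger et al. (2005). Splitting a complex sinusoid into two real experiments appears in Tu et al. (2017). The final correction is Le Cam's one-step estimator, and the lower bound follows the Bayesian argument of Hájek and Le Cam. Theorem 2.4 follows from the variance inequality behind the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey (2004).

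### 1.2 Notation

A *system* is a function $F(z)=\sum_kF_kz^k=C(I-zA)^{-1}B$ with $A$ stable. Coefficients are real unless stated otherwise. Its *order* is the rank of the Hankel matrix $\Gamma_F=(F_{j+k})_{j,k\ge0}$, whose singular values are $s_1(F)\ge s_2(F)\ge\cdots$. Its *poles* are the eigenvalues of a minimal $A$. We write $\|F\|_\infty=\max_{|z|=1}\|F(z)\|$ and $\|F\|_2^2=\sum_k\|F_k\|_{\rm F}^2$.

The *loss* $\|\cdot\|_\circ$ is any seminorm on systems with $\|\cdot\|_\circ\le\|\cdot\|_\infty$. Examples are the $H_\infty$ norm, the Hankel norm and normalized weighted $H_2$ norms.

Let $\Pi_F,\Pi_F'$ project onto the orthogonal complements of the ranges of $\Gamma_F,\Gamma_F^\top$. The tangent space at $F$ to the systems of the same order is
$$\mathcal T_F=\{\text{systems }D:\ \Pi_F\Gamma_D\Pi_F'=0\}.$$
We write $\mathcal T_*=\mathcal T_{G_*}$. Its dimension is $d=r(m+p)$ by Lemma D.1.

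A *design* $\mu$ is a probability measure on pairs $(z,v)$, with $|z|=1$ and $v$ a unit vector in $\mathbb C^p$. Its Fisher information is the quadratic form
$$\|D\|_{\mu,\Phi}^2=\int\|\Phi(z)^{-1/2}D(z)v\|^2\,d\mu(z,v).$$
If this form is positive definite on $\mathcal T_F$, let $Z_\mu$ be a standard Gaussian vector in $(\mathcal T_F,\|\cdot\|_{\mu,\Phi})$, and let $q(\mu;F,\Phi)$ be the $(1-\delta)$-quantile of $\|Z_\mu\|_\circ$. Otherwise set $q=\infty$. The optimal value is
$$q_*=\inf_\mu q(\mu;G_*,\Phi).$$
Throughout, $\delta\le1/2$, $\eta\le1/4$, and $\Lambda=nmp\chi\eta^{-1}\log(eMT/\delta)$.

## 2 Main Results

Algorithm 1 cuts time into blocks and keeps the last $L$ outputs of each. A *probe* at $(z,v)$ plays a sinusoid for two blocks and returns a noisy measurement of $G_*(z)v$.

Let $\mathsf S$ be the backward shift, $(\mathsf SF)_k=F_{k+1}$, and for $|\lambda|<1$ put
$$\beta_\lambda(z)=\frac{z-\lambda}{1-\bar\lambda z},\qquad c_\lambda(F)=\sqrt{1-|\lambda|^2}\,F(\bar\lambda).$$
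A *Blaschke product* $b$ is a finite product of factors $\beta_\lambda$. Its model space $\mathcal K_b=H_2\ominus bH_2$ has dimension $\deg b$. Let $\nu_b$ be the uniform design on the pairs $(z,e_j)$ with $b(z)^7=1$ and $j\le p$.

> **Algorithm 1** (parameters and full definitions are in Appendix A)
>
> 1. Play zero input and form a periodogram estimate $\hat\Phi$. Play one impulse per input channel to obtain an estimate $R$ of $(G_k)_{k<L}$.
> 2. For $j=1,\dots,J$, let $\lambda_j$ maximize $\|c_\lambda(R)\|_{\rm F}$ over a grid $\mathcal G$, and set $R\leftarrow\beta_{\lambda_j}(\mathsf S)R$. Put $b=\prod_j\beta_{\lambda_j}\beta_{\bar\lambda_j}$.
> 3. Probe each atom of $\nu=\nu_{b^N}$ once. Fit by least squares a system $\tilde G$ with entries in $\mathcal K_{b^N}$. Reduce it to $\bar G$ by balanced truncation at level $\theta$.
> 4. Let $\mathfrak D$ be the set of designs $(1-\eta)\mu+\eta\nu$, where $\mu$ uses only $T$-th roots of unity. Find $\hat\mu$ minimizing $q(\cdot;\bar G,\hat\Phi)$ over $\mathfrak D$ within a factor $1+\eta$.
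> 5. Spend the remaining time on probes allocated by $\hat\mu$. Fit $\bar G+\hat D$, with $\hat D\in\mathcal T_{\bar G}$, by weighted least squares.
> 6. Return the balanced truncation $\hat G$ of $\bar G+\hat D$ to the order of $\bar G$.

### 2.1 Finite Time Optimality of Algorithm 1

The lower bound is local, like that of Wagenmaker and Jamieson (2020). The competing algorithm may know $G_*$ and $H$, and need only be accurate near $G_*$.

**Theorem 2.1.** *There are universal constants $c,C$ with the following property. Let $T\ge\Lambda^C\sigma^2/(\gamma\kappa)^2$. Suppose an algorithm, using any feedback policy, satisfies $\mathbb P_G[\|\hat G-G\|_\circ\le\epsilon]\ge1-\delta$ for every system $G$ of order $r$ with $\|G-G_*\|_\infty\le\Lambda^c\sigma/(\gamma\sqrt T)$, the noise filter being $H$. Then*
$$\epsilon\ \ge\ \frac{(1-\eta)q_*-\eta\sigma}{\gamma\sqrt T}.$$

**Theorem 2.2.** *There is a universal constant $C$ such that, if*
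$$T\ \ge\ \Lambda^C\Big(\tau+\frac{\sigma^2}{\gamma^2\kappa^2}\Big),\tag{2}$$
*then with probability at least $1-\delta$ Algorithm 1 returns a stable system of order $r$ satisfying*
$$\|\hat G-G_*\|_\circ\ \le\ \frac{(1+\eta)q_*+\eta\sigma}{\gamma\sqrt T}.$$
*It always respects the energy budget. It uses $\mathrm{poly}(T,1/\delta)$ real-number operations and evaluations of the loss.*

For the $H_\infty$ loss, $q_*\ge\sigma$ by Corollary 3.1, so the bounds agree up to a factor $1+O(\eta)$. For any loss with $q_*>0$, letting $\eta\to0$ shows that accuracy $\epsilon\to0$ costs $(1+o(1))q_*^2/(\gamma\epsilon)^2$ samples, at every fixed $\delta$. The proofs are in Appendices E and B.

### 2.2 Suboptimality of Non-Adaptive Inputs and Necessity of the Burn-In

Take $m=p=1$, white noise of variance $\sigma^2$, $\tau\ge16$ and $\kappa_0>0$. Let $\mathcal C$ consist of the resonators
$$G_k=a\tau^{-1}e^{-k/\tau}\cos(\omega k),\qquad \omega\in[\tfrac\pi4,\tfrac{3\pi}4],\qquad 0\le a-\kappa_0\sqrt{8\tau}\le\tau\sigma/\gamma.$$
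They satisfy Assumption 1 with $n=2$, $\chi=1$ and $M=1+\gamma\kappa_0/\sigma$.

**Theorem 2.3.** *Every system in $\mathcal C$ has gap at least $\kappa_0$. For every algorithm there is $G\in\mathcal C$ with*
$$\mathbb P_G\Big[\|\hat G-G\|_\infty\ge\frac{\Psi}{32}\cdot\frac{\sigma}{\gamma\sqrt T}\Big]\ge\frac14,$$
*where one may take*

- *(a) $\Psi=\sqrt\tau$, if the inputs are chosen, possibly at random, without looking at the outputs;*
- *(b) $\Psi=\sqrt\tau$, if $T\le\sigma^2/(512\gamma^2\kappa_0^2)$;*
- *(c) $\Psi=\tau/T$, if $T\le\tau$.*

On $\mathcal C$, Theorem 2.2 gives error $O(\sigma/(\gamma\sqrt T))$ at constant confidence. Part (a) therefore shows that every non-adaptive design loses a factor of order $\tau$ in sample size. Parts (b) and (c) show that both terms of (2) are needed in the worst case.

### 2.3 Convexity of Optimal Design

Step 4 optimizes the error quantile itself. The next result shows that no surrogate criterion is needed.

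**Theorem 2.4.** *Let $\|\cdot\|_\circ$ be a nonzero seminorm on $\mathbb R^d$. For $Q\succ0$, let $q(Q)$ be the $(1-\delta)$-quantile of $\|Z\|_\circ$ with $Z\sim\mathcal N(0,Q^{-1})$. Then $Q\mapsto q(Q)^{-2}$ is concave.*

## 3 Interpreting the Results

**Corollary 3.1 ($H_\infty$ loss).** *For $\|\cdot\|_\circ=\|\cdot\|_\infty$ and a universal constant $C$,*
$$\tfrac12\sigma^2r(m+p)\ \le\ q_*^2\ \le\ C\chi\sigma^2r(m+p)\big(p+\log(r/\delta)\big).$$

Neither bound depends on the poles or the memory. In white noise, every SISO system of order $r$ thus costs $\tilde\Theta(r\sigma^2/(\gamma\epsilon)^2)$ samples at small $\epsilon$. Combining this with Theorems 2.2 and 2.3(a) gives the following.

**Corollary 3.2 (Lightly damped mode).** *Let $\sigma=\gamma=\kappa_0=1$ and $\delta=1/5$. On $\mathcal C$, Algorithm 1 reaches $H_\infty$ error $\epsilon$ with $\tilde O(\tau+\epsilon^{-2})$ samples. Every non-adaptive algorithm needs $\Omega(\tau\epsilon^{-2})$.*

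The criterion $q_*$ extends the minimum-eigenvalue criterion of the fully observed theory. Put $\varrho(\mu)=\max_{D\in\mathcal T_*}\|D\|_\circ/\|D\|_{\mu,\Phi}$. Then $\|Z_\mu\|_\circ/\varrho(\mu)$ lies between a chi variable with one degree of freedom and one with $d$. Hence $q_*^2\sim2\log(1/\delta)\inf_\mu\varrho(\mu)^2$ as $\delta\to0$. For a Euclidean loss, $\varrho^{-2}$ is the smallest eigenvalue of the information matrix.

## 4 Proof Sketch of Theorem 2.2

**Locating the poles.** A passive estimate has $H_\infty$ error of order $\sqrt{\tau/T}$, so starting from it would multiply the burn-in by $\tau$. We work in $H_2$ instead. A system of order $n$ has a $1/O(n\log T)$ fraction of its energy along a single exponential. The greedy search therefore converges geometrically and makes $\|b(\mathsf S)G_*\|_2$ small. This forces $|b|\le1/4$ at every pole, since otherwise that pole could be removed at a cost below $\kappa$.

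**Passing to $H_\infty$.** It follows that $G_*$ is exponentially close to $\mathcal K_{b^N}$. This space has dimension $\mathrm{poly}(\Lambda)$, so few frequencies need to be probed, and $\bar G$ has $H_\infty$ error $\mathrm{poly}(\Lambda)/\sqrt T$.

**Attaining the constant.** The set of systems of order $r$ has curvature at most $\mathrm{poly}(\Lambda)/\kappa$ in $H_\infty$. After the burn-in, the remaining problem is a Gaussian linear regression on $\mathcal T_{\bar G}$ with negligible bias. The spaces $\mathcal T_{\bar G}$ and $\mathcal T_*$ are close enough for their optimal designs to have nearly the same value.

## 5 Discussion

In the Box–Jenkins model, ignorance of the system costs only the burn-in (2), and feedback cannot improve on the best open-loop design. Several questions remain.

- We have not optimized the exponent in (2). The sharp dependence of the burn-in on the dimensions and on $\chi$ is open.
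- Theorem 2.1 holds $H$ fixed while $G$ varies. If the noise is known to share the dynamics of the plant, as in the fully observed model, its spectrum carries further information. Theorem 2.2 still applies there, but we do not claim that it is optimal.
- We assume stability, exact finite order and Gaussian noise, and we constrain energy but not amplitude.

## References

- U. Al-Saggaf, G. Franklin (1987). An error bound for a discrete reduced order model of a linear multivariable system. *IEEE TAC* 32.
- T. W. Anderson (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS* 6.
- A. Bakshi, A. Liu, A. Moitra, M. Yau (2023). A new approach to learning linear dynamical systems. arXiv:2301.09519.
- A. Belloni, T. Liang, H. Narayanan, A. Rakhlin (2015). Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT*.
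- P. Borwein, T. Erdélyi (1996). Sharp extensions of Bernstein's inequality to rational spaces. *Mathematika* 43.
- N. Chatzikiriakos, K. Jamieson, A. Iannelli (2025). High effort, low gain: fundamental limits of active learning for linear dynamical systems. arXiv:2509.11907.
- D. Cordero-Erausquin, M. Fradelizi, B. Maurey (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214.
- G. Goodwin, R. Payne (1977). *Dynamic System Identification: Experiment Design and Data Analysis.*
- O. Guédon (1999). Kahane–Khinchine type inequalities for negative exponent. *Mathematika* 46.
- P. Heuberger, P. Van den Hof, B. Wahlberg, eds. (2005). *Modelling and Identification with Rational Orthogonal Basis Functions.*
- D. Hinrichsen, A. Pritchard (1990). An improved error estimate for reduced-order models of discrete-time systems. *IEEE TAC* 35.
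- L. Huang, H. Hjalmarsson, L. Gerencsér (2013). Adaptive input design for LTI systems. arXiv:1310.3973.
- K. Ito, A. Proutiere (2026). Optimal centered active excitation in linear system identification. arXiv:2604.05518.
- L. Lovász, M. Simonovits (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms* 4.
- R. Mehra (1974). Optimal input signals for parameter estimation in dynamic systems. *IEEE TAC* 19.
- W. Mi, T. Qian (2012). Frequency-domain identification: an algorithm based on an adaptive rational orthogonal system. *Automatica* 48.
- S. Oymak, N. Ozay (2019). Non-asymptotic identification of LTI systems from a single trajectory. *ACC*.
- T. Qian, Y. Wang (2011). Adaptive Fourier series: a variation of greedy algorithm. *Adv. Comput. Math.* 34.
- T. Sarkar, A. Rakhlin, M. Dahleh (2021). Finite time LTI system identification. *JMLR* 22.
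- S. Tu, R. Boczar, A. Packard, B. Recht (2017). Non-asymptotic analysis of robust control from coarse-grained identification. arXiv:1707.04791.
- S. Tu, R. Boczar, B. Recht (2018). Minimax lower bounds for $H_\infty$-norm estimation. arXiv:1809.10855.
- A. Wagenmaker, K. Jamieson (2020). Active learning for identification of linear dynamical systems. *COLT*.
- A. Wagenmaker, M. Simchowitz, K. Jamieson (2021). Task-optimal exploration in linear dynamical systems. *ICML*.

## Appendix A. Notation and Standard Facts

We rescale inputs and outputs so that $\sigma=\gamma=1$. We write $X\lesssim Y$ for $X\le\Lambda^cY$, with $c$ universal and independent of the burn-in exponent $C$. That exponent is chosen last. Under (2), any quantity $\lesssim\tau/T+1/(\kappa\sqrt T)$ is therefore smaller than any fixed power of $1/\Lambda$.

We prove the theorems for small $\eta$, with $O(\eta)$ in place of $\eta$. Dividing $\eta$ by a universal constant, also inside the algorithm, gives the stated forms.

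**(A1) Balanced truncation** (Al-Saggaf and Franklin, 1987; Hinrichsen and Pritchard, 1990). Let $F$ have order $k$. Deleting the balanced states with $s_j(F)\le\theta$ gives a stable system $\mathrm{BT}_\theta F$ of order at most $\#\{j:s_j(F)>\theta\}$, with $\|F-\mathrm{BT}_\theta F\|_\infty\le2k\theta$. Deleting all states gives the second half of the standard bounds $\|\Gamma_F\|\le\|F\|_\infty\le2k\|\Gamma_F\|$. Taking $\theta=s_r(G_*)$ gives
$$\kappa\le2r\sqrt p\;s_r(G_*).\tag{3}$$

**(A2) Bernstein's inequality** (Borwein and Erdélyi, 1996). If $f\in\mathcal K_b$, then $|f'(z)|\le|b'(z)|\,\|f\|_\infty$ on the circle. There $|b'|$ is the derivative of $\arg b$, and every point is within $\pi/7<1/2$, in $\arg b$, of a solution of $b^7=1$. So any $D$ with entries in $\mathcal K_b$ satisfies
$$\|D\|_\infty\le2\max_{b(z)^7=1}\|D(z)\|\le2\sqrt{7p\deg b}\;\|D\|_{\nu_b,I}.\tag{4}$$

**(A3) Anderson's inequality** (Anderson, 1955). For a centered Gaussian $Z$, the probability $\mathbb P[\|x+Z\|_\circ\le t]$ is largest at $x=0$. At $x=0$ it is nonincreasing in the covariance.

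**(A4) Dilation** (Lovász and Simonovits, 1993; Guédon, 1999). For a centered Gaussian $Z$,
$$\mathbb P[\|Z\|_\circ>(1+2\eta)t]\le\mathbb P[\|Z\|_\circ>t]^{1+\eta}.$$
Multiplying $t$ by $1+2\eta$ thus reduces a tail bound $\delta$ to $(1-\eta/2)\delta$, and a tail bound $(1+\eta/2)\delta$ to $\delta$.

### Full definition of Algorithm 1

The integers $J,N,K_0$ and the number $\theta\sqrt T$ are sufficiently large fixed powers of $\Lambda$, rounded up and chosen in that order. Put
$$K_1=p+2K_0+28JNp+2n^2(m+p)^2,\qquad K=\lceil K_1/\eta\rceil.$$
Blocks have length $h+L=\lfloor T/(2K+K_1)\rfloor$, with $h=\lceil\eta(h+L)\rceil$. Thus $T\lesssim h\le L$ and $2KL\ge(1-O(\eta))T$. Within a block, inputs have local times $0,\dots,h+L-1$, and the outputs at times $h+1,\dots,h+L$ are kept.

A probe plays the real and imaginary parts of $\sqrt2z^{-t}v$ in two blocks and returns
$$Y(z)=\frac1{\sqrt2L}\sum_{t=h+1}^{h+L}z^{t-1}\big(y_t^{(1)}+iy_t^{(2)}\big).$$

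- In step 1, $\hat\Phi(z)$ is the average of $L\,Y(z)Y(z)^*$ over $K_0$ probes with $v=0$. The $j$-th impulse block plays $\sqrt Le_j$ at time $h$. Its kept outputs, divided by $\sqrt L$, form column $j$ of $R$.
- In step 2, $\mathcal G$ has $T^2$ equally spaced points on each circle $|\lambda|^2=1-2^{-a}$, for $0\le a\le\lceil\log_2L\rceil$.
- In step 3, $\bar G=\mathrm{BT}_\theta\tilde G$.
- In step 5, Carathéodory's theorem reduces $\hat\mu$ to at most $(\dim\mathcal T_{\bar G})^2$ atoms $(z_a,v_a)$ with weights $\hat\mu_a$, preserving its information form on $\mathcal T_{\bar G}$. Atom $a$ is probed $\lceil K\hat\mu_a\rceil$ times, with average $\bar Y_a$. Then $\hat D$ minimizes $\sum_a\hat\mu_a\|\hat\Phi(z_a)^{-1/2}(\bar Y_a-(\bar G+D)(z_a)v_a)\|^2$.
- Step 6 returns $\mathrm{Ret}_{\bar G}(\hat D)$, defined in Lemma D.3.

If a step is undefined, or $\bar G$ has order above $n$, the algorithm stops and returns zero. It uses at most $2K+K_1$ blocks. Each probe and each impulse block has average power at most one, so the budget is met.

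## Appendix B. Algorithm 1 Performance Results

Call an event *negligible* if its probability is at most $\eta\delta/12$. We discard six such events.

In the *ideal model*, the kept outputs of each block are the response to that block's signal, extended to the infinite past, plus an independent copy of the stationary noise.

**Lemma B.1.** *Under (2), the real and ideal runs of Algorithm 1 can be coupled to agree outside a negligible event.*

*Proof.* In both models, the kept outputs of a block are a sum of three terms: the response to inputs within the block, the noise from innovations within the block, and a leftover from earlier times.

The leftover involves only lags above $h$, and all inputs have norm at most $\sqrt T$. Its second moment is therefore at most $\mathrm{poly}(m,M,T)e^{-2h/\tau}$. The stationary noise has covariance at least $I$, so the second term has covariance at least $I/2$. That term is independent of the past and has the same law in both models.

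By convexity and the chain rule, the KL divergence between the two runs is at most $\mathrm{poly}(m,M,T)e^{-2h/\tau}$. Since $\tau/h\lesssim\tau/T$, Pinsker's inequality finishes the proof. ∎

### B.1 Proof of Theorem 2.2

We work in the ideal model. A probe then returns $G_*(z)v$ plus circular complex Gaussian noise of covariance $\Phi_L(z)/L$, where $\Phi_L\preceq\chi I$ is the Fejér mean of $\Phi$.

**The noise spectrum.** Truncate $H$ at degree $O(\tau\log(eM\tau))$, so that the remainder and its derivative are bounded by one. Bernstein's inequality for polynomials then shows that $H$, and hence $\Phi$, has Lipschitz constant $\lesssim\tau$ on the circle. So $\|\Phi_L-\Phi\|_\infty\lesssim\tau/T$.

At a fixed $z$, each entry of $\hat\Phi-\Phi_L$ is an average of $K_0$ independent centered subexponential variables of scale $O(\chi)$. This difference is a trigonometric polynomial of degree below $L$, so its supremum is at most twice its maximum on $8L$ equally spaced points. Outside a negligible event, a union bound gives $\|\hat\Phi-\Phi_L\|_\infty\le\eta$. Since $\Phi\succeq I$, in the semidefinite order
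$$\hat\Phi(z'),\ \Phi_L(z')\ =\ (1\pm O(\eta))\,\Phi(z)\qquad\text{whenever }|z-z'|\le2\pi/T.\tag{5}$$

**The coarse model.** Outside a negligible event, Lemma C.2 gives $\|b(\mathsf S)G_*\|_2\le\kappa/48$. By Lemma C.3, $|b|\le1/4$ at every pole of $G_*$.

Let $\mathcal L$ be the space of systems with entries in $\mathcal K_{b^N}$. By Lemma D.1, every $D\in\mathcal T_*$ has order at most $2n$ and poles among those of $G_*$. By Lemma C.4 and the choice of $N$, it is within $\|D\|_\infty/(2MT^2)$ of $\mathcal L$ in $H_\infty$. With (4), this gives
$$\|D\|_\infty\lesssim\|D\|_{\nu,I}\qquad\text{for all }D\in\mathcal L\cup\mathcal T_*.\tag{6}$$

Since $G_*\in\mathcal T_*$ and $\|G_*\|_\infty\le2MT$, some $G^0\in\mathcal L$ is within $1/T$ of $G_*$. Outside a negligible event, every probe in step 3 has noise $\lesssim T^{-1/2}$. Least squares is an orthogonal projection, so $\|\tilde G-G^0\|_{\nu,I}\lesssim T^{-1/2}$. By (6) and the choice of $\theta$, we get $\|\tilde G-G_*\|_\infty\le\theta$.

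Hence $s_{r+1}(\tilde G)\le\theta$. As $\tilde G$ has order at most $2JNm$, (A1) shows that $\bar G$ has order at most $r$ and
$$\|\bar G-G_*\|_\infty\lesssim T^{-1/2}.$$
By (3), this error is below $s_r(G_*)/2$. So $\bar G$ has order exactly $r$, and $s_r(\bar G)\ge s_r(G_*)/2$.

Let $P$ be the $H_2$ projection onto $\bar{\mathcal T}=\mathcal T_{\bar G}$. Lemma D.2 gives
$$G_*-\bar G=D_0+E,\qquad D_0\in\bar{\mathcal T},\qquad\|E\|_\infty\lesssim\frac1{\kappa T},\tag{7}$$
$$\|PD-D\|_\infty\lesssim\frac{\|D\|_\infty}{\kappa\sqrt T}\qquad(D\in\mathcal T_*).\tag{8}$$
By (8), $P:\mathcal T_*\to\bar{\mathcal T}$ is injective, and it is bijective because the dimensions agree. So (6) extends to $\bar{\mathcal T}$. Every design in $\mathfrak D$ dominates $\eta\nu$, and therefore
$$\|D\|_\infty\lesssim\|D\|_{\mu,\hat\Phi}\le2\|D\|_\infty\qquad(D\in\bar{\mathcal T},\ \mu\in\mathfrak D).\tag{9}$$

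**The design.** Choose $\mu^*$ with $q(\mu^*;G_*,\Phi)\le q_*+\eta$, and put $\mu_1=(1-\eta)\mu^*+\eta\nu$. Obtain $\mu_2\in\mathfrak D$ by moving each frequency of $\mu^*$ to the nearest $T$-th root of unity.

For $D\in\mathcal T_*$, Lemma D.1 and (A2) give $\|D'\|_\infty\le8r\tau\|D\|_\infty$, since the poles have modulus at most $e^{-1/\tau}$. Combining this with (5), (8) and Minkowski's inequality,
$$\|PD\|_{\mu_2,\hat\Phi}\ge(1-O(\eta))\big(\|D\|_{\mu_1,\Phi}-\zeta\|D\|_\infty\big),\qquad\zeta\lesssim\frac\tau T+\frac1{\kappa\sqrt T}.$$
By (6), $\zeta\|D\|_\infty\le\eta\|D\|_{\mu_1,\Phi}$. Hence $\|PD\|_{\mu_2,\hat\Phi}\ge(1-O(\eta))\|D\|_{\mu^*,\Phi}$.

Let $Z$ be standard Gaussian in $(\bar{\mathcal T},\|\cdot\|_{\mu_2,\hat\Phi})$. The last inequality says that $P^{-1}Z$ has covariance at most $1+O(\eta)$ times that of $Z_{\mu^*}$. By (A3) and (A4),
$$\mathbb P\big[\|P^{-1}Z\|_\circ>(1+O(\eta))(q_*+\eta)\big]\le(1-\eta/2)\delta.$$
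By (8), (9) and the chi-square tail bound, $\|Z-P^{-1}Z\|_\infty\le\eta$ with probability at least $1-\eta\delta/2$. So $q(\mu_2;\bar G,\hat\Phi)\le(1+O(\eta))q_*+O(\eta)$. The solver of Appendix F fails only on a negligible event, and otherwise
$$\hat q:=q(\hat\mu;\bar G,\hat\Phi)\le(1+O(\eta))q_*+O(\eta).\tag{10}$$

**The final estimate.** Condition on steps 1–4. The fit in step 5 is an orthogonal projection for the inner product $\sum_a\hat\mu_a\operatorname{Re}\big(x_a^*\hat\Phi(z_a)^{-1}x_a'\big)$. By (7), $\hat D=D_0+E'+W$, where $E'$ is the projection of $E$ and $W$ is the projection of the probe noise. We have $\|E'\|_{\hat\mu,\hat\Phi}\le2\|E\|_\infty$, so (9) gives $\|E'\|_\infty\lesssim1/(\kappa T)$.

By (5), the noise in $\bar Y_a$ is circular with covariance at most $(1+O(\eta))\hat\Phi(z_a)/(LK\hat\mu_a)$. The inner product of the noise with any $D\in\bar{\mathcal T}$ therefore has variance at most
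$$\frac{1+O(\eta)}{2KL}\|D\|_{\hat\mu,\hat\Phi}^2\le\frac{1+O(\eta)}T\|D\|_{\hat\mu,\hat\Phi}^2.$$
By (A3) and (A4), $\|W\|_\circ\le(1+O(\eta))\hat q/\sqrt T$ except with probability $(1-\eta/2)\delta$.

Outside a negligible event we also have $\|W\|_\infty\lesssim T^{-1/2}$, and hence $\|\hat D\|_\infty\lesssim T^{-1/2}$. By Lemma D.3, step 6 returns a system of order $r$ and moves the estimate by $\lesssim1/(\kappa T)$. Thus
$$\|\hat G-G_*-W\|_\infty\lesssim\frac1{\kappa T},$$
and by (2) the left side is at most $\eta/\sqrt T$. With (10), this is the claimed error bound. The total failure probability is at most $(1-\eta/2)\delta+6\eta\delta/12=\delta$.

Steps 1–3, 5 and 6 consist of searches over polynomial-size grids, root finding and linear algebra. Step 4 is treated in Appendix F. ∎

## Appendix C. Locating the Poles

Let $\varphi$ be analytic near the closed disc. Then $\varphi(\mathsf S)$ is the transpose of multiplication by $\varphi$, so its norm on $H_2$ is at most $\|\varphi\|_\infty$. It sends $(CA^kB)_k$ to $(CA^k\varphi(A)B)_k$ and so never increases the order.

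The operator $\beta_\lambda(\mathsf S)$ is the adjoint of multiplication by $\beta_{\bar\lambda}$. That multiplication is an isometry onto the orthogonal complement of the sequence $(\lambda^k)_k$. Hence
$$\|\beta_\lambda(\mathsf S)F\|_2^2=\|F\|_2^2-\|c_\lambda(F)\|_{\rm F}^2.\tag{11}$$

**Lemma C.1.** *Assume (2). Let $F$ be a possibly complex system of order at most $n$, with $\|\mathsf S^LF\|_2\le\|F\|_2/2$. Then $\max_{\lambda\in\mathcal G}\|c_\lambda(F)\|_{\rm F}^2\ge\|F\|_2^2/n_1$, where $n_1=O(n\log T)$.*

*Proof.* For $0\le\rho<1$, the Hankel matrix of $F(\rho z)$ has rank at most $n$ and operator norm at most $\max_{|\lambda|=\rho}\|F(\lambda)\|$. Comparing its Frobenius and operator norms gives
$$\sum_k(1-\rho^2)(k+1)\rho^{2k}\|F_k\|_{\rm F}^2\le n\max_{|\lambda|=\rho}\|c_\lambda(F)\|_{\rm F}^2.$$
If $\rho^2=1-2^{-a}$ and $2^{a-1}<k+1\le2^a$, the weight on the left is at least $1/(2e)$. Summing over the circles of $\mathcal G$, we find one containing a point with
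$$\|c_\lambda(F)\|_{\rm F}^2\ge\frac{3\|F\|_2^2}{8en(\lceil\log_2L\rceil+1)}.$$
By Cauchy–Schwarz, the angular derivative of $c_\lambda(F)$ has norm at most $\sqrt2\|F\|_2/(1-\rho^2)\le3L\|F\|_2$. Moving to the grid thus costs at most $10\|F\|_2/T$, which (2) absorbs. ∎

**Lemma C.2.** *In the ideal model, outside a negligible event, $\|b(\mathsf S)G_*\|_2\lesssim T^{-1/2}$.*

*Proof.* Let $R^0$ be the initial value of $R$. Then $R^0-G_*$ consists of Gaussian noise with covariance at most $(\chi/L)I$ and a tail of norm $\|\mathsf S^LG_*\|_2\le1/T$.

Let $\varphi$ be a product of fewer than $J$ factors with zeros in $\mathcal G$, and let $\lambda\in\mathcal G$. Each entry of $c_\lambda(\varphi(\mathsf S)\,\cdot)$ is a linear functional of norm at most one. The logarithm of the number of such functionals is $\lesssim1$. Outside a negligible event, a union bound therefore gives
$$\|c_\lambda(\varphi(\mathsf S)(R^0-G_*))\|_{\rm F}\le\alpha\quad\text{for all such }\varphi,\lambda,\qquad\text{where }1/T\le\alpha\lesssim T^{-1/2}.$$

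Put $F^j=\beta_{\lambda_j}(\mathsf S)\cdots\beta_{\lambda_1}(\mathsf S)G_*$. It has order at most $n$, and $\|\mathsf S^LF^j\|_2\le1/T$ because the operators commute. Suppose $\|F^j\|_2\ge4\alpha\sqrt{n_1}$. Then Lemma C.1 and the greedy choice give
$$\|c_{\lambda_{j+1}}(F^j)\|_{\rm F}\ge\frac{\|F^j\|_2}{\sqrt{n_1}}-2\alpha\ge\frac{\|F^j\|_2}{2\sqrt{n_1}}.$$
By (11), $\|F^{j+1}\|_2^2\le(1-1/(4n_1))\|F^j\|_2^2$. The norms never increase, and $n_1\log(2+T\|G_*\|_2)\lesssim1$. So a fixed power $J$ of $\Lambda$ ensures $\|F^J\|_2\le4\alpha\sqrt{n_1}$. The conjugate factors in $b$ act as contractions. ∎

**Lemma C.3.** *For every Blaschke product $b$ with real coefficients and every pole $\lambda$ of $G_*$,*
$$|b(\lambda)|^2\le3\|b(\mathsf S)G_*\|_2/\kappa.$$

*Proof.* Assume $x=b(\lambda)\ne0$, and put $\varphi=(1-b/x)(1-b/\bar x)$. This function has real coefficients and vanishes at $\lambda$. So $\varphi(A)$ is singular for a minimal $A$, and $\varphi(\mathsf S)G_*$ has order less than $r$.

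Moreover $1-\varphi=\psi b$, where $\psi=2\operatorname{Re}(1/x)-b/|x|^2$ satisfies $\|\psi\|_\infty\le3/|x|^2$. Hence
$$\kappa\le\|G_*-\varphi(\mathsf S)G_*\|_2\le3|x|^{-2}\|b(\mathsf S)G_*\|_2.\qquad∎$$

**Lemma C.4.** *Let $F$ have order $k$, and let $b$ be a real Blaschke product with $|b|\le1/4$ at the poles of $F$. Then $F$ is within $2k\,5^k2^{-N}\|F\|_\infty$, in $H_\infty$, of a system with entries in $\mathcal K_{b^N}$.*

*Proof.* The residual of the entrywise $H_2$ projection onto $\mathcal K_{b^N}$ is $b^NF^\sharp$, where $F^\sharp=b(\mathsf S)^NF$. Let $X$ be the restriction of $b(\mathsf S)$ to the range of $\Gamma_F$, so that $\Gamma_{F^\sharp}=X^N\Gamma_F$.

The operator $X$ is a contraction on a $k$-dimensional space, and its eigenvalues are the values of $b$ at the poles. Its Schur form is the sum of a diagonal matrix of norm at most $1/4$ and a strictly triangular matrix of norm at most $5/4$. Any product containing $k$ strictly triangular factors vanishes. Therefore
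$$\|X^N\|\le\sum_{j<k}\binom Nj5^j4^{-N}\le5^k2^{-N}.$$
Apply (A1) to $F^\sharp$, and use $|b|=1$ on the circle. ∎

## Appendix D. Perturbation Bounds

In this appendix $F$ has order $r$ and $s=s_r(F)$. Let $b_F$ be the Blaschke product whose zeros are the poles of $F$, with multiplicity, and let $P_F$ be the $H_2$ projection onto $\mathcal T_F$.

**Lemma D.1.** *The space $\mathcal T_F$ has dimension $r(m+p)$. Its elements have order at most $2r$ and entries in $\mathcal K_{b_F^2}$. Every system $E$ of order at most $k$ satisfies*
$$\|E-P_FE\|_\infty\le2k\,\|\Pi_F\Gamma_E\Pi_F'\|.\tag{12}$$

*Proof.* The ranges of $\Pi_F$ and $\Pi_F'$ are shift-invariant and have codimension $r$. By the Beurling–Lax theorem they equal $UH_2(\mathbb R^m)$ and $VH_2(\mathbb R^p)$, where $U,V$ are square, real, stable rational and unitary on the circle.

The map $W\mapsto UWV^\top$ is an isometry of matrix-valued $H_2$. Its range has codimension $rp+rm$. The orthogonal complement $\mathcal T$ of this range is finite-dimensional and $\mathsf S$-invariant, so it consists of systems.

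Write $E=D+UWV^\top$ with $D\in\mathcal T$. Coefficientwise, $\langle a,\Gamma_Ec\rangle=\langle E,ac^\top\rangle_{H_2}$. So for vector polynomials $a,c$,
$$\langle a,\Gamma_Wc\rangle=\langle E,(Ua)(Vc)^\top\rangle_{H_2}=\langle Ua,\Gamma_EVc\rangle.$$
Thus $\Gamma_W$ has rank at most $k$ and norm $\|\Pi_F\Gamma_E\Pi_F'\|$. It follows that $\mathcal T=\mathcal T_F$. Since $\|E-D\|_\infty=\|W\|_\infty$, (A1) gives (12).

For $D\in\mathcal T_F$,
$$\Gamma_D=(I-\Pi_F)\Gamma_D+\Pi_F\Gamma_D(I-\Pi_F'),\tag{13}$$
which has rank at most $2r$. By Cayley–Hamilton, $b_F(\mathsf S)$ annihilates the ranges of $\Gamma_F$ and $\Gamma_F^\top$. The Hankel matrix of $b_F(\mathsf S)^2D$ is $b_F(\mathsf S)\Gamma_Db_F(\mathsf S)^\top$, which therefore vanishes by (13). So the entries of $D$ lie in $\ker b_F(\mathsf S)^2=\mathcal K_{b_F^2}$. ∎

**Lemma D.2.** *Let $\bar F$ also have order $r$, and let $E=F-\bar F$. Then, for all $D\in\mathcal T_F$,*
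$$\|E-P_{\bar F}E\|_\infty\le\frac{4r\|E\|_\infty^2}s,\qquad\|D-P_{\bar F}D\|_\infty\le\frac{8r\|E\|_\infty\|D\|_\infty}s.$$

*Proof.* Since $\Pi_{\bar F}\Gamma_{\bar F}=0$ and $\Gamma_{\bar F}\Pi_{\bar F}'=0$,
$$\Pi_{\bar F}\Gamma_E\Pi_{\bar F}'=\Pi_{\bar F}\Gamma_F\Gamma_F^\dagger\Gamma_F\Pi_{\bar F}'=\Pi_{\bar F}\Gamma_E\Gamma_F^\dagger\Gamma_E\Pi_{\bar F}'.$$
This has norm at most $\|E\|_\infty^2/s$.

Next, $\Pi_{\bar F}(I-\Pi_F)=\Pi_{\bar F}\Gamma_E\Gamma_F^\dagger$ has norm at most $\|E\|_\infty/s$, and the same holds for $(I-\Pi_F')\Pi_{\bar F}'$. By (13), $\|\Pi_{\bar F}\Gamma_D\Pi_{\bar F}'\|\le2\|E\|_\infty\|D\|_\infty/s$. Apply (12) at $\bar F$, with $k=2r$, in both cases. ∎

**Lemma D.3.** *Let $D\in\mathcal T_F$ with $\|D\|_\infty\le s/(16r)$, and put $\mathrm{Ret}_F(D)=\mathrm{BT}_{2\|D\|_\infty^2/s}(F+D)$. This system has order $r$ and is within $8r\|D\|_\infty^2/s$ of $F+D$ in $H_\infty$.*

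*Proof.* Relative to the ranges of $\Gamma_F,\Gamma_F^\top$ and their complements,
$$\Gamma_{F+D}=\begin{pmatrix}X_{11}&X_{12}\\X_{21}&0\end{pmatrix},\qquad\|X_{11}^{-1}\|\le2/s,\qquad\|X_{12}\|,\|X_{21}\|\le\|D\|_\infty.$$
Replacing the zero block by $X_{21}X_{11}^{-1}X_{12}$ gives rank $r$. So $s_{r+1}(F+D)\le2\|D\|_\infty^2/s$.

Since $F+D\in\mathcal T_F$ has order at most $2r$, (A1) gives the error bound and order at most $r$. The result is at distance less than $s$ from $F$, so its order is exactly $r$. ∎

## Appendix E. Lower Bound

We prove Theorem 2.1. Reveal $H$ and the innovations $\xi_t$, $t\le0$, to the algorithm. Applying the causal filter $H^{-1}$, the observations become
$$\tilde y_t=(H^{-1}Gu)_t+\xi_t,\qquad\text{where }(Fu)_t=\sum_kF_ku_{t-1-k}.$$

**Every realized input is dominated by a design.** Let $\hat u(z)=\sum_{t<T}u_tz^t$. Let $\mu_u$ draw $z$ with density proportional to $\|\hat u(z)\|^2$ and set $v=\hat u(z)/\|\hat u(z)\|$. If $u=0$, choose $\mu_u$ arbitrarily. Parseval's identity and the energy budget give
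$$\sum_{t\le T}\|(H^{-1}Du)_t\|^2\le T\|D\|_{\mu_u,\Phi}^2\le T\|D\|_\infty^2.\tag{14}$$

**A prior on the tangent space.** Let $\nu_*=\nu_b$ with $b=b_{G_*}^2$. By Lemma D.1 and (4), $\|D\|_\infty\lesssim\|D\|_{\nu_*,\Phi}$ on $\mathcal T_*$. Draw $D\in\mathcal T_*$ from the centered Gaussian with precision form $\eta T\|\cdot\|_{\nu_*,\Phi}^2$.

Except with prior probability $\eta\delta/10$, we have $\|D\|_\infty\lesssim T^{-1/2}$. For such $D$, Lemma D.3 and (3) show that $G_D=\mathrm{Ret}_{G_*}(D)$ has order $r$ and
$$\|G_D-G_*-D\|_\infty\le\rho,\qquad\rho\lesssim1/(\kappa T).$$
In particular, $G_D$ lies in the neighborhood of Theorem 2.1 for a suitable $c$.

**Transfer to the linear model.** Under $G_*+D$, the log-likelihood ratio against $G_D$ is
$$\sum_t\langle\Delta_t,\xi_t\rangle+\tfrac12\sum_t\|\Delta_t\|^2.$$
Here $\Delta_t$ is predictable, and (14) gives $\sum_t\|\Delta_t\|^2\le\rho^2T\lesssim1/(\kappa^2T)$. By the Gaussian martingale tail bound, the log-likelihood ratio exceeds $\eta/10$ with probability at most $\eta\delta/10$. Accuracy at $G_D$ therefore implies
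$$\mathbb P_{G_*+D}\big[\|\hat G-G_*-D\|_\circ>\epsilon+\rho\big]\le e^{\eta/10}\delta+\eta\delta/10.$$
Averaged over the whole prior, this probability is at most $(1+\eta/2)\delta$. So its posterior value is at most $(1+\eta/2)\delta$ for some realization of the data and of the algorithm's randomness.

**The posterior.** The policy contributes factors to the likelihood that do not depend on $D$. The posterior is therefore Gaussian. By (14), its precision form is at most
$$(1+\eta)T\|\cdot\|_{\mu,\Phi}^2,\qquad\mu=\frac{\mu_u+\eta\nu_*}{1+\eta}.$$
By (A3), $\mathbb P[\|Z_\mu\|_\circ>(\epsilon+\rho)\sqrt{(1+\eta)T}]\le(1+\eta/2)\delta$. Then (A4) gives
$$q_*\le(1+2\eta)\sqrt{1+\eta}\,(\epsilon+\rho)\sqrt T.$$
Since $\rho\sqrt T\le\eta$, the theorem follows. ∎

## Appendix F. Convexity and Computation of the Design

**Proof of Theorem 2.4.** Let $\mathcal B=\{x:\|x\|_\circ\le t\}$ with $t>0$. Up to a constant, $\log\mathbb P[Z\in\mathcal B]$ equals
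$$f(Q)=\tfrac12\log\det Q+\log\int_{\mathcal B}e^{-x^\top Qx/2}\,dx.$$
We show that $f$ is concave. After a linear change of variables, it suffices to consider $Q=I$. The second derivative in a symmetric direction $X$ is
$$-\tfrac12\operatorname{tr}X^2+\tfrac14\operatorname{Var}(x^\top Xx),$$
where $x$ is standard Gaussian conditioned on $\mathcal B$.

For a standard Gaussian conditioned on a convex set, Cordero-Erausquin, Fradelizi and Maurey (2004) prove that $\operatorname{Var}g\le\frac12\mathbb E\|\nabla g\|^2$ whenever $\mathbb E\nabla g=0$. The Brascamp–Lieb inequality gives $\operatorname{Cov}x\preceq I$. By symmetry $\mathbb Ex=0$, so
$$\operatorname{Var}(x^\top Xx)\le2\mathbb E\|Xx\|^2\le2\operatorname{tr}X^2.$$
Thus $f$ is concave, and each set $\{Q:q(Q)\le t\}=\{Q:\mathbb P[Z\in\mathcal B]\ge1-\delta\}$ is convex. The function $q^{-2}$ is positive, quasi-concave and homogeneous of degree one, and hence concave. ∎

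**Solving step 4.** If the loss vanishes on $\mathcal T_{\bar G}$, any design in $\mathfrak D$ will do. Otherwise, note that the information matrix is affine in the matrices $V_z=\int_{\{z\}\times\mathbb C^p}vv^*\,d\mu$. These range over the explicit convex set $\{V_z\succeq0,\ \sum_z\operatorname{tr}V_z=1\}$, of dimension at most $Tp^2$.

By Theorem 2.4, $q^{-2}$ is concave on this set. By (9), monotonicity and homogeneity, it varies by at most a polynomial factor and, after normalization, has a polynomial Lipschitz constant. By (A4), an empirical quantile of $\mathrm{poly}(1/\alpha,1/\delta)$ Gaussian samples evaluates it to relative accuracy $\alpha$.

A Lipschitz concave function on an explicit convex body can be maximized to accuracy $\eta'$ in randomized polynomial time, given values accurate to $\eta'/\mathrm{poly}(\text{dimension})$ (Belloni et al., 2015). Repetition makes failure negligible. Diagonalizing the $V_z$ gives a finitely supported design.

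## Appendix G. Proof of Corollary 3.1

For any nondegenerate design, $\|Z_\mu\|_\infty^2\ge\|Z_\mu\|_{\mu,\Phi}^2$. The right side is chi-square with $d\ge2$ degrees of freedom, and its median is at least $d/2$. This proves the lower bound.

For the upper bound we use the Kiefer–Wolfowitz argument. Let $\mu$ maximize the determinant of $\|\cdot\|_{\mu,I}^2$ on $\mathcal T_*$, and let $D_1,\dots,D_d$ be orthonormal for this form. First-order optimality gives $\sum_j\|D_j(z)v\|^2\le d$ for all $(z,v)$.

Put $Z=\sum_jg_jD_j$, with the $g_j$ independent standard normals. Gaussian concentration gives
$$\mathbb P\big[\|Z(z)v\|>\sqrt d\,(1+\sqrt{2x})\big]\le e^{-x}.$$
By Lemma D.1 and (4), $\|Z\|_\infty\le4\max\|Z(z)v\|$, where $z$ ranges over $14r$ points and $v$ over a $1/2$-net of the unit sphere of size at most $25^p$. Take a union bound. Finally, $Z_\mu$ has covariance at most $\chi$ times that of $Z$, so (A3) finishes the proof. ∎

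## Appendix H. Suboptimality of Non-Adaptive Inputs

We prove Theorem 2.3. Put $\rho=e^{-1/\tau}$, and let $F_\omega$ have coefficients $\tau^{-1}\rho^k\cos(\omega k)$. Since $\sum_kx^k\cos(2\omega k)>0$ for $0\le x<1$,
$$\|F_\omega\|_\infty\ge\operatorname{Re}F_\omega(e^{i\omega})\ge\tfrac12,\qquad\|F_\omega\|_2^2\ge\tfrac1{4\tau}.$$

A system of order at most one is a multiple of $(\lambda^k)_k$ with $\lambda\in(-1,1)$. For such $\lambda$ and $\omega\in[\pi/4,3\pi/4]$, we have $|F_\omega(\lambda)|\le1/(\tau\sin\omega)\le\sqrt2/\tau$. The squared gap of $F_\omega$ is therefore at least $1/(4\tau)-2/\tau^2\ge1/(8\tau)$. This proves the first claim.

For each $|z|=1$, the average of $|F_\omega(z)|^2$ over $\omega\in[0,2\pi]$ is at most $\tau^{-2}/(1-\rho^2)\le1/\tau$. By Parseval's identity, for any fixed law of $u$ there is $\omega\in[\pi/4,3\pi/4]$ with
$$\mathbb E\sum_t(F_\omega u)_t^2\le4T/\tau.\tag{15}$$

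Let $\mathbb P_a$ be the law of the data under $aF_\omega$. The chain rule gives
$$\mathrm{KL}(\mathbb P_a\|\mathbb P_{a'})=\tfrac12(a-a')^2\,\mathbb E_a\sum_{t\le T}(F_\omega u)_t^2.$$
Suppose two admissible amplitudes differ by $\Delta$ and their laws are within $1/2$ in total variation. The two systems are at distance at least $\Delta/2$. So under one of them, the error is at least $\Delta/4$ with probability at least $1/4$. It remains to find such a pair in each case. Write $a_0=\kappa_0\sqrt{8\tau}$.

(a) The law of $u$ does not depend on the system. Choose $\omega$ by (15), and put $\Delta=\frac18\sqrt{\tau/T}$. Then $\mathrm{KL}(\mathbb P_{a_0}\|\mathbb P_{a_0+\Delta})\le1/32$.

(b) Choose $\omega$ by (15) for the law of $u$ under the zero system, and keep the same $\Delta$. The condition on $T$ gives $\Delta\ge a_0$. By Pinsker's inequality, $\mathbb P_\Delta$ and $\mathbb P_{2\Delta}$ are within $1/8$ and $1/4$ of $\mathbb P_0$, and hence within $1/2$ of each other.

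(c) For any $\omega$, the first $T$ coefficients of $F_\omega$ have $\ell_1$ norm at most $T/\tau$. So $\sum_{t\le T}(F_\omega u)_t^2\le T^3/\tau^2$. With $\Delta=\tau T^{-3/2}$ we get $\mathrm{KL}(\mathbb P_{a_0}\|\mathbb P_{a_0+\Delta})\le1/2$, and the total variation is at most $1/2$. ∎
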